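\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\eps}{\epsilon}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Inner-product kernels under anisotropic Gaussian data:\\
hidden symmetry and exact spectrum}
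\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On isotropic data, inner-product kernels are diagonalized with the help of rotation invariance. We ask whether another symmetry takes its place when the data are Gaussian with distinct variances, as they are under a power law. First, we classify the even and odd inner-product kernels whose integral operator commutes with a second-order differential operator with polynomial coefficients. Besides the hyperbolic cosine and sine, there is exactly one family, the heat polynomials. It contains every monomial, and the even and odd parts of every kernel of degree at most three. Second, we give the exact Mercer decomposition of this family, in every degree and dimension. Each eigenfunction is a product of coordinates and confocal quadrics, determined by an equilibrium of charges on a line, and each eigenvalue is an explicit constant divided by the product of their positions. Finally, for monomial kernels on power-law data, we show that the eigenfunctions become Hermite polynomials in high dimension exactly when the exponent is at most $1/2$. Above this threshold we compute the population ridge bias of low-degree multilinear targets, including its leading constant.
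\end{abstract}

\section{Introduction}

Let the covariates of a regression problem be distributed as $x\sim\gamma=\mathcal N(0,\Sigma)$, with $\Sigma=\mathrm{diag}(\sigma_1,\dots,\sigma_d)$, and let $k(x,x')=h(\ip{x}{x'})$ be an inner-product kernel, with $h(t)=\sum_k h_kt^k$. The behavior of kernel ridge regression (KRR) is controlled by the operator
\begin{equation}
 Tf(x)=\int_{\RR^d}h(\ip{x}{x'})f(x')\,\gamma(\dd x'),\qquad f\in L^2(\gamma).
\end{equation}
Its eigenvalues determine the \emph{capacity} of the model. Its eigenfunctions determine the \emph{source} condition satisfied by a target $f_\star$, which is reflected in the bias of population ridge regression with penalty $\nu>0$:
\begin{equation}\label{eq:bias}
 B(\nu)=\big\|f_\star-T(T+\nu)^{-1}f_\star\big\|^2 .
\end{equation}

When $\Sigma$ is a multiple of the identity, $T$ commutes with rotations and spherical harmonics give access to both. \citet{WL25} studied the power law
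\begin{equation}\label{eq:power}
 \sigma_i=\sigma_1\, i^{-\alpha},\qquad 1\le i\le d,
\end{equation}
for which, when $\alpha>0$, the only orthogonal symmetries left are the sign flips of the coordinates. They obtained two-sided bounds on the eigenvalues. To analyze the risk they replaced $k$ by a kernel that is diagonal in the Hermite basis by construction, and they left the Mercer decomposition of inner-product kernels open. Subsequent results are likewise approximations, valid up to constants or in a limit.

An operator can, however, have symmetries that do not come from a group acting on the inputs. The best known example is the differential operator of \citet{SP61}, which commutes with the sinc kernel on an interval. This suggests the following question:
\begin{center}
\textit{Which inner-product kernels keep a hidden symmetry after anisotropy has broken rotation invariance?}
\end{center}
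Our \textbf{main contributions} are:
\begin{itemize}
\item \textbf{Classification.} An even or odd $h$ has a second-order symmetry if and only if it is a multiple of $\cosh(ct)$, of $\sinh(ct)$, or of a heat polynomial $\EE[(t+\sqrt\tau g)^D]$, where $g\sim\mathcal N(0,1)$ and $\tau\ge0$ (Theorem~\ref{thm:class}).
\item \textbf{Exact spectrum.} For every heat polynomial we compute all eigenvalues, eigenfunctions and normalizing constants (Theorem~\ref{thm:mercer}). This solves the Mercer problem for $\ip{x}{x'}^D$, for every $D$, and for all kernels of degree at most three. The operator has rank of order $d^D$, yet each eigenpair comes from one strictly convex problem in at most $D/2$ variables.
\item \textbf{Power-law data.} For these kernels we find the exact threshold for the eigenfunctions to be asymptotically Hermite (Proposition~\ref{prop:hermite}). For monomial kernels beyond the threshold, we derive the sharp asymptotics of \eqref{eq:bias} for multilinear targets of lower degree (Theorem~\ref{thm:bias}).
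\end{itemize}

\subsection*{Further related works}

\paragraph{Kernel spectra on anisotropic data:}
The classical solvable case is the Gaussian kernel \citep{ZWRM98}. Like $e^{c\ip{x}{x'}}$, it factorizes over the coordinates and reduces to Mehler's formula. Polynomial kernels do not factorize, and \citet{LL13} reduce their spectrum to that of a large moment matrix. \citet{KTLS25} proposed the \emph{Hermite ansatz}, according to which the eigenpairs are close to $(h_{|\beta|}|\beta|!\,\sigma^\beta,\He_\beta)$. For inner-product kernels they proved it in the limit of rapidly decaying coefficients. \citet{RWL26} sharpened the bounds of \citet{WL25} to asymptotic equalities when $\Tr\Sigma^2\to0$, and derived learning curves. \citet{PXZ26} found the order of the eigenvalues of polynomial random features for $\alpha>1$. Theorem~\ref{thm:mercer} concerns a narrower class of kernels than these works, but it is an identity that needs no limit and includes the eigenfunctions. We know of no earlier exact decomposition of a polynomial kernel of general degree on anisotropic Gaussian data.

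\paragraph{Commuting operators and integrable models:}
Commuting pairs of integral and differential operators have a long history; see \citet{GY03}. Our tools are also classical. The electrostatic problem below is of the type introduced by \citet{S85}, and products of confocal quadrics are familiar from ellipsoidal harmonics \citep[Ch.~23]{WW27}. Such products are Bethe vectors of the model of \citet{G76}, as explained by \citet{HW95}. Our differential operator is quasi-exactly solvable in the sense of \citet{U94}. Norms given by Hessian determinants go back to Gaudin and to \citet{K82}. Lemma~\ref{lem:det} is a variant of the determinant formulas of \citet{FS12} and \citet{CVD17}, and is proved by the usual residue recursion. What we add is that kernel operators belong to this circle of ideas, the list of those that do, and the formula for their eigenvalues.

\subsection*{Notation}
We assume throughout that $\sigma_1>\dots>\sigma_d>0$, and write $z=\Sigma^{-1/2}x$ and
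\[
 s_i=\sigma_i^{-2}\quad(1\le i\le d),\qquad s_0=0,\qquad s_{d+1}=\infty .
\]
For $\beta\in\ZZ_{\ge0}^d$ we put $|\beta|=\sum_i\beta_i$ and $z^\beta=\prod_iz_i^{\beta_i}$, and $\He_\beta(z)$ is the normalized Hermite polynomial. The standard basis of $\RR^d$ is $e_1,\dots,e_d$. Norms and inner products of functions, and formal adjoints $L^*$, refer to $L^2(\gamma)$. A subscript, as in $L_x$, indicates the variable on which an operator acts. Empty products and determinants equal $1$.

\section{Main results}

We first identify the solvable kernels and diagonalize them, for arbitrary distinct variances. We then specialize to \eqref{eq:power}. Complete proofs are in the appendices.

\subsection{Symmetry and spectrum of inner-product kernels}

\begin{assumption}\label{ass:h}
The series $h(t)=\sum_{k\ge0}h_kt^k$ is non-zero, has $h_k\ge0$, and satisfies $\Tr T=\EE\, h(|x|^2)<\infty$. In particular $h$ is entire.
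\end{assumption}

The even part of $h$ acts only on even functions, and the odd part only on odd functions. Thus $T$ is the orthogonal direct sum of two operators, and it suffices to study even $h$ and odd $h$.

\begin{definition}[Second-order symmetry]
A \emph{second-order symmetry} of $T$ is a differential operator $L$ of order at most two, with real polynomial coefficients and not a multiple of the identity, such that $LTf=TLf$ for all $f\in C_c^\infty(\RR^d)$.
\end{definition}

For an integer $D\ge0$ and for $\tau\ge0$, the \emph{heat polynomial} is
\begin{equation}\label{eq:heat}
 P_{D,\tau}(t)=\EE\big[(t+\sqrt\tau g)^D\big]
 =\sum_{0\le j\le D/2}\frac{D!}{j!\,(D-2j)!}\Big(\frac\tau2\Big)^jt^{D-2j}.
\end{equation}
It satisfies $\tau P''+tP'=DP$, and $P_{D,0}(t)=t^D$.

\begin{theorem}[Classification]\label{thm:class}
Let $h$ be even or odd and satisfy Assumption~\ref{ass:h}. Then $T$ has a second-order symmetry if and only if $h$ is a positive multiple of $\cosh(ct)$ or $\sinh(ct)$ for some $c>0$, or of $P_{D,\tau}$ for some $D\ge0$ and $\tau\ge0$. For $P_{D,\tau}$, a symmetry is
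\begin{equation}\label{eq:L}
 L=\tau\sum_{i=1}^ds_i\big(-\partial_{z_i}^2+z_i\partial_{z_i}\big)+(N-D)^*(N-D),
 \qquad N=\sum_{i=1}^dz_i\partial_{z_i}.
\end{equation}
\end{theorem}

\begin{proof}[Sketch of the Proof:]
We may take $L=L^*$, so that commutation reads $L_xk=L_{x'}k$. Splitting this identity by degree shows that the second-order and zeroth-order coefficients of $L$ are at most quadratic. Then either the coefficients of $h$ obey a two-term recurrence, which gives the list, or $L$ is tangent to the level sets of the Gaussian density. Distinct variances exclude the second case. See Appendix~\ref{app:class}.
\end{proof}

We now fix $h=P_{D,\tau}$ and describe its eigenpairs. A \emph{label} is a pair $(\eps,\bn)$ consisting of
\begin{itemize}
\item a parity vector $\eps\in\{0,1\}^d$ such that $m:=(D-|\eps|)/2$ is a non-negative integer;
\item integers $0\le n_1\le\dots\le n_m\le d$, with $n_m\le d-1$ if $\tau=0$.
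\end{itemize}
Put $\mu_i=1+2\eps_i$ and define the energy
\begin{equation}\label{eq:W}
 W(u)=\sum_{a=1}^m\Big(\tau u_a-2\log u_a-\sum_{i=1}^d\mu_i\log|u_a-s_i|\Big)-4\sum_{a<b}\log(u_b-u_a)
\end{equation}
on the convex chamber $\{u_1<\dots<u_m:\ s_{n_a}<u_a<s_{n_a+1}\text{ for all }a\}$. It describes $m$ mutually repelling charges in a constant field, repelled also by fixed charges at $0,s_1,\dots,s_d$. The function $W$ is strictly convex and has a unique minimizer, which we call the \emph{equilibrium} of the label.

\begin{theorem}[Exact Mercer decomposition]\label{thm:mercer}
Let $h=P_{D,\tau}$. For each label $(\eps,\bn)$, with equilibrium $u$, define
\begin{equation}\label{eq:eig}
 f_{\eps,\bn}(z)=z^\eps\prod_{a=1}^m\Big(\tau+\sum_{i=1}^d\frac{z_i^2}{s_i-u_a}\Big),
 \qquad
 \lambda_{\eps,\bn}=\frac{D!\,\sigma^\eps}{u_1\cdots u_m}.
\end{equation}
These functions are pairwise orthogonal, $Tf_{\eps,\bn}=\lambda_{\eps,\bn}f_{\eps,\bn}$, and
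\begin{equation}\label{eq:mercer}
 P_{D,\tau}(\ip{x}{x'})=\sum_{(\eps,\bn)}\lambda_{\eps,\bn}\,
 \frac{f_{\eps,\bn}(z)f_{\eps,\bn}(z')}{\|f_{\eps,\bn}\|^2}.
\end{equation}
Moreover,
\begin{equation}\label{eq:norm}
 \|f_{\eps,\bn}\|^2=2^m\det\nabla^2W(u),\qquad
 \ip{z^\eps}{f_{\eps,\bn}}=\frac{2^m\,m!}{u_1\cdots u_m}.
\end{equation}
\end{theorem}

\begin{proof}[Sketch of the Proof:]
Applying $L$ to a product of the form \eqref{eq:eig} gives a multiple of it, plus $m$ terms proportional to the derivatives $\partial_aW$. So equilibria give eigenfunctions of $L$. For generic parameters $L$ has simple spectrum in each parity sector of the range of $T$, so they are eigenfunctions of $T$. The Gaussian integrals \eqref{eq:norm} are determinants that simplify at equilibrium, and the second one gives the eigenvalue. All other parameters, including $\tau=0$, follow by continuity. See Appendix~\ref{app:mercer}.
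\end{proof}

\begin{corollary}[Kernels of degree at most three]
Theorem~\ref{thm:mercer} gives the Mercer decomposition of every inner-product kernel of degree at most three with non-negative coefficients. Both parity parts of $(1+t)^D$ have a second-order symmetry if and only if $D\le3$.
\end{corollary}

\begin{proof}
We have $P_{2,\tau}=t^2+\tau$ and $P_{3,\tau}=t^3+3\tau t$, while $P_{0,\tau}=1$ and $P_{1,\tau}=t$. Their multiples exhaust the even and odd kernels of degree at most three. For $D\ge4$, the coefficients of $t^{D-2}$ and $t^{D-4}$ in $P_{D,\tau}$ are $\binom D2\tau$ and $3\binom D4\tau^2$. Matching $(1+t)^D$ would require $\tau=1=3\tau^2$.
\end{proof}

\begin{corollary}[Monomial kernels]\label{cor:mono}
For $h(t)=t^D$, the non-zero eigenvalues can be indexed by $\{\beta:|\beta|=D\}$ so that, with $\sigma_0=\infty$,
\[
 1\le\frac{\lambda_\beta}{D!\,\sigma^\beta}\le\prod_{i:\,\beta_i\ge2}\Big(\frac{\sigma_{i-1}}{\sigma_i}\Big)^{2\lfloor\beta_i/2\rfloor}.
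\]
The left inequality is an equality if and only if $\beta\in\{0,1\}^d$.
\end{corollary}

\begin{proof}
The map $(\eps,\bn)\mapsto\beta=\eps+2\sum_ae_{n_a+1}$ is a bijection, and $\sigma_{n_a+1}^2<1/u_a<\sigma_{n_a}^2$.
\end{proof}

Thus the value $D!\,\sigma^\beta$, suggested in a remark of \citet[Appendix~A.1]{WL25}, is exact for square-free $\beta$ and too small otherwise.

\subsection{Consequences for learning}

We now assume \eqref{eq:power} with $\alpha>0$ and let $d\to\infty$. Both $\sigma_1$ and $\tau$ may depend on $d$. We first ask when the eigenfunctions can be replaced by Hermite polynomials. The answer depends on one number,
\[
 \theta=\frac{\tau+\Tr\Sigma^2}{\sigma_1^2}.
\]

\begin{proposition}[Threshold for Hermite eigenfunctions]\label{prop:hermite}
Let $h=P_{D,\tau}$ and fix a label $(\eps,\bn)$ independent of $d$. Let $j$ be the number of $a$ with $n_a=0$, let $\beta=\eps+2\sum_{a:\,n_a\ge1}e_{n_a}$, and let $\bar f=f_{\eps,\bn}/\|f_{\eps,\bn}\|$.
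\begin{enumerate}
\item If $\theta\to\infty$, then $|\ip{\bar f}{\He_\beta}|\to1$ and
$\displaystyle \lambda_{\eps,\bn}\sim\frac{D!}{j!}\Big(\frac{\tau+\Tr\Sigma^2}{2}\Big)^j\sigma^\beta$.
\item If $\theta$ stays bounded and $m\ge1$, then $\limsup_{d\to\infty}\max_{\beta'}|\ip{\bar f}{\He_{\beta'}}|<1$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:hermite}.

\begin{remark}
Normalize $\Tr\Sigma=1$, so that $\theta=\tau(\sum_{i\le d}i^{-\alpha})^2+\sum_{i\le d}i^{-2\alpha}$.
\begin{itemize}
\item For fixed $\tau>0$, the first case holds exactly when $\alpha\le1$. The eigenvalues then agree with the formula of \citet{RWL26}.
\item For $\tau=0$, it holds exactly when $\alpha\le1/2$. For $1/2<\alpha\le1$ the effective dimension $\Tr\Sigma/\sigma_1$ diverges, but the eigenfunctions with $m\ge1$ do not become Hermite polynomials.
\item For $\tau=0$, $\alpha<1/2$ and $j\ge1$, the ratio $\lambda_{\eps,\bn}/\sigma_1^D$ is of order $d^{j(1-2\alpha)}$. Hence the upper bound in \citet[Corollary~2]{WL25} does not extend to the leading eigenvalues in this range. The change of basis behind that bound requires non-zero lower coefficients of $h$.
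\end{itemize}
\end{remark}

Next consider the kernel $\ip{x}{x'}^D$ and a target $f_\star=z^\eps$ of degree $D-2m$, with $m\ge1$. The Hermite ansatz places this target in the null space of $T$. For $\alpha\le1/2$, Proposition~\ref{prop:hermite} shows that it is asymptotically a single eigenfunction with a positive eigenvalue. For $\alpha>1/2$ it spreads over the spectrum, with weights given by \eqref{eq:norm}, and this produces a power law.

\begin{theorem}[Sharp bias]\label{thm:bias}
Let $h(t)=t^D$ and $\alpha>1/2$. Fix $f_\star=z^\eps$, where $\eps$ has entries in $\{0,1\}$ and $D-|\eps|=2m$ for an integer $m\ge1$. Put
\[
 \rho=\frac1{2\alpha},\qquad
 c_\alpha=2\Big(\frac{\sin\pi\rho}{\pi\rho}\Big)^2,\qquad
 X=\Big(\frac{D!\,\sigma^\eps\sigma_1^{2m}}{\nu}\Big)^{\rho}.
\]
If $X\to\infty$ and $d/X\to\infty$, then
\[
 B(\nu)\sim m\,c_\alpha^m\,\Gamma(1+\rho)\,\Gamma(2-\rho)\,\frac{(\log X)^{m-1}}{X}.
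\]
\end{theorem}

The proof is in Appendix~\ref{app:bias}.

\begin{remark}
Up to logarithms the bias scales as $\nu^{2r}$ with $r=1/(4\alpha)$. The source exponent $r$ is therefore set by the data, whatever the degrees of the kernel and of the target. The constant $c_\alpha$ vanishes as $\alpha\downarrow1/2$, at the threshold of Proposition~\ref{prop:hermite}. Theorem~\ref{thm:bias} is a population statement. The quantity $B$, evaluated at the effective ridge, is the numerator of the deterministic equivalent for the bias of KRR used by \citet{RWL26}, but we do not prove a finite-sample result here.
\end{remark}

\begin{example}[Linear target, cubic kernel]
Take $\alpha=1$, $k(x,x')=\ip{x}{x'}^3$ and $f_\star=z_1$. Then $c_\alpha=8/\pi^2$, and $B(\nu)\sim\frac2\pi\big(\nu/(6\sigma_1^3)\big)^{1/2}$ in the range $d^{-2}\ll\nu/\sigma_1^3\ll1$.
\end{example}

\section{Numerical examples}

The following two cases are small enough to be worked out by hand.

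\subsection{The quartic kernel in the plane}
Let $h(t)=t^4$, $d=2$ and $\eps=0$, so that $m=2$. Put $p=\sigma_1^2+\sigma_2^2$, $q=\sigma_1^2\sigma_2^2$ and $R(v)=1-pv+qv^2$. The equations $\nabla W=0$ say that $Y(v)=(1-v/u_1)(1-v/u_2)=1+y_1v+y_2v^2$ divides $2vRY''+(2R+vR')Y'$. Comparing coefficients gives
\[
 8y_2=2y_1^2+3py_1+12q,\qquad 2y_1^3+13py_1^2+(15p^2+44q)y_1+60pq=0 .
\]
The three eigenvalues $24y_2$ therefore sum to $105p^2-156q$. This agrees with the trace of $T$ in this sector, which is $\EE[x_1^8+6x_1^4x_2^4+x_2^8]=105(\sigma_1^4+\sigma_2^4)+54\sigma_1^2\sigma_2^2$.

\subsection{The quadratic kernel at $\alpha=1$}
Let $h(t)=t^2$, $\eps=0$ and $d\to\infty$, and write $u=\omega^2/(\pi\sigma_1)^2$. By the partial fraction expansion of the cotangent, the equilibrium equation becomes $\omega\cot\omega=-3$. The squared coefficient of the constant function on the corresponding normalized eigenfunction is $8/(12+\omega^2)$.
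\begin{center}
\begin{tabular}{l|cccc}
label $n$ & 0&1&2&3\\\hline
$\omega$ & 2.456&5.233&8.205&11.256\\
eigenvalue divided by the ansatz value $2\sigma_{n+1}^2$ & 1.64&1.44&1.32&1.25\\
squared coefficient of the constant & 0.444&0.203&0.101&0.058
\end{tabular}
\end{center}
The Hermite ansatz would give ones in the second row and zeros in the third.

\section*{Conclusion}
The heat polynomials keep a differential symmetry on anisotropic Gaussian data, and apart from $\cosh$ and $\sinh$ they are the only even or odd inner-product kernels that do so at second order. The symmetry gives their full Mercer decomposition, and with it spectral and source information outside the range of the Hermite approximation. Our classification does not exclude symmetries of higher order, or explicit formulas of another kind for kernels such as $(1+t)^4$. These questions remain open, as does the conversion of Theorem~\ref{thm:bias} into a finite-sample learning curve.

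\appendix

\section{Commuting Operators}\label{app:class}

This appendix proves Theorem~\ref{thm:class}. We write $y$ for the second argument of the kernel, $z'=\Sigma^{-1/2}y$, and $t=\ip xy=\sum_i\sigma_iz_iz_i'$. Integration by parts shows that $LT=TL$ on $C_c^\infty$ if and only if $L_xk=L^*_yk$. For $L=L^*$ the condition is
\begin{equation}\label{eq:comm}
 L_xk=L_yk,
\end{equation}
which says that $L_xk$ is a symmetric function of $(x,y)$.

\subsection{Existence}

Let $h=P_{D,\tau}$. Since $N^*=|z|^2-d-N$, the operator \eqref{eq:L} is
\begin{equation}\label{eq:L2}
 L=\tau\sum_is_i(-\partial_{z_i}^2+z_i\partial_{z_i})+(|z|^2-d-D-N)(N-D),
\end{equation}
and $L=L^*$. On functions of $t$, the operator $N$ acts as $t\partial_t$. Using $th'-Dh=-\tau h''$ and $s_i\sigma_i^2=1$, we find
\[
 L_zk=\tau\Big[-(|z|^2+|z'|^2)h''+\Big(\sum_i\sigma_i^{-1}z_iz_i'\Big)h'+(d+D)h''+th'''\Big],
\]
which is symmetric in $(z,z')$.

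If $h''=c^2h$, take $L=-\partial_{z_1}^2+z_1\partial_{z_1}-c^2\sigma_1^2z_1^2$. Then $L=L^*$, and $L_zk=-c^2\sigma_1^2(z_1^2+z_1'^2)h+\sigma_1z_1z_1'h'$ is again symmetric.

\subsection{There are no other kernels}

Write $h(t)=\sum_k\eta_kt^k/k!$ and $J=\{k:\eta_k>0\}$. If $|J|=1$, then $h$ is a monomial. So assume that $J$ contains two integers $k_1<k_2$. They have the same parity, so $k_2\ge2$. Let $L$ be a second-order symmetry.

\paragraph{Step 1: reduction to $L=L^*$.}
Exchanging $x$ and $y$ in $L_xk=L_y^*k$ gives $L_x^*k=L_yk$. Hence $L+L^*$ satisfies \eqref{eq:comm}, and $A=L-L^*$ satisfies $A_xk=-A_yk$. If $L+L^*$ is not scalar, we use it in place of $L$. Otherwise $A\ne0$. Being real and antisymmetric, $A$ then has order exactly one, and we use $A^2$, which is symmetric, has order two and satisfies \eqref{eq:comm}.

With $S=\Sigma^{-1}$, a symmetric operator has the form
\[
 L=-\sum_{i,j}a_{ij}(x)\partial_{x_i}\partial_{x_j}+\ip{b(x)}{\nabla}+V(x),\qquad b=aSx-\operatorname{div}a,
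\]
where $a$ is a symmetric matrix of polynomials.

\paragraph{Step 2: splitting by degree.}
A superscript $(n)$ denotes the homogeneous part of degree $n$. Write $L=\sum_{r\ge-2}L^{r}$, where $L^r$ raises the degree by $r$. Then $b^{(r+1)}=a^{(r)}Sx-\operatorname{div}a^{(r+2)}$, and
\begin{equation}\label{eq:Lr}
 L^r_x\,t^k=t^{k-2}\Big[-k(k-1)\ip{y}{a^{(r+2)}(x)y}+kt\ip{b^{(r+1)}(x)}{y}+t^2V^{(r)}(x)\Big].
\end{equation}
The part of \eqref{eq:comm} of degree $k+r$ in $x$ and degree $k$ in $y$ is
\begin{equation}\label{eq:graded}
 h_k\,L_x^r\,t^k=h_{k+r}\,L_y^{-r}\,t^{k+r}.
\end{equation}
Call $r$ \emph{inactive} if $r$ is odd or $r\ge3$. For inactive $r$ and $k\in J$, the right side of \eqref{eq:graded} vanishes, so $L_x^rt^k=0$. Using this for $k=k_1$ and $k=k_2$ in \eqref{eq:Lr}, we obtain
\begin{equation}\label{eq:inactive}
 r\text{ inactive and }a^{(r+2)}=0\quad\Longrightarrow\quad b^{(r+1)}=0\text{ and }V^{(r)}=0 .
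\end{equation}

\paragraph{Step 3: $a$ and $V$ are even and at most quadratic.}
Let $n\ge1$, $n\ne2$, and suppose that $a^{(n+2)}=0$. Since $n$ is inactive, \eqref{eq:inactive} gives $a^{(n)}(x)Sx=0$.

Next use \eqref{eq:graded} with $r=n-2$ and $k=k_2$. The right side is zero if $n\ne4$, and is a constant times $\ip{x}{a^{(0)}x}\,t^{k}$ if $n=4$. In both cases it is divisible by $t^k$. By \eqref{eq:Lr}, $\ip{y}{a^{(n)}(x)y}=0$ whenever $y\perp x$. Since $\RR^d=x^\perp\oplus\RR Sx$ for $x\neq0$, it follows that $a^{(n)}=0$.

Downward induction in each parity class gives $a=a^{(0)}+a^{(2)}$. Then \eqref{eq:inactive} gives $V=V^{(0)}+V^{(2)}$. The case $r=2$ of \eqref{eq:graded} now reads
\begin{equation}\label{eq:rec0}
 \eta_k\Big[k\ip{a^{(2)}(x)Sx}{y}+tV^{(2)}(x)\Big]+\eta_{k+2}\,t\,\ip{x}{a^{(0)}x}=0\qquad(k\ge0).
\end{equation}

\paragraph{Step 4: the relation \eqref{eq:rec0} is not trivial.}
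Suppose that $a^{(2)}Sx$, $V^{(2)}$ and $a^{(0)}$ all vanish. We show that $L$ is scalar. Put $F(x,y)=\ip{y}{a(x)y}$, so that $F(x,y+cSx)=F(x,y)$ for all $c\in\RR$. The case $r=0$, $k=k_2$ of \eqref{eq:graded} gives
\[
 F(x,y)-F(y,x)=t\,\ip{x}{\Omega y}
\]
for a constant antisymmetric matrix $\Omega$. Take $x=e_i$ and $y=e_i+\delta e_j$ with $j\ne i$. Then $F(x,y)=F(x,y-\sigma_iSx)$ and $F(y,x)=F(y,x-\sigma_iSy)$ are both $O(\delta^2)$, while the right side is $\delta\Omega_{ij}$. Hence $\Omega=0$ and $F$ is symmetric.

Let $E_p=\sum_i\sigma_i^{-p}x_i\partial_{y_i}$ and $E'=\sum_i\sigma_i^{-1}y_i\partial_{x_i}$. We have $E_1F=0$, and $E'F=0$ by symmetry. Since $[[E_1,E'],E_p]=2E_{p+2}$, we get $E_pF=0$ for all odd $p\geq1$. The numbers $\sigma_i^{-2}$ are distinct, so inverting a Vandermonde matrix gives $x_i\partial_{y_i}F=0$ for each $i$. As $F$ is a quadratic form in $y$, it vanishes. Thus $L=V^{(0)}$, a contradiction.

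\paragraph{Step 5: the recurrence.}
By Step 4, evaluating \eqref{eq:rec0} at a suitable point $(x,y)$ gives $c_0\eta_{k+2}+(c_1k+c_2)\eta_k=0$ for all $k$, with $(c_0,c_1,c_2)\ne0$. Since $|J|\ge2$, we have $c_0\ne0$. Hence
\[
 \eta_{k+2}=(pk+q)\eta_k
\]
for some real $p,q$. Let $k_0\in\{0,1\}$ be the parity of $h$. Then $\eta_{k_0}>0$ and $pk_0+q>0$, again because $|J|\ge2$.
\begin{itemize}
\item If $p=0$, then $h$ is a multiple of $\cosh(\sqrt q\,t)$ or $\sinh(\sqrt q\,t)$.
\item If $p<0$, non-negativity of the coefficients forces $pD+q=0$ for some integer $D\equiv k_0\pmod 2$. With $\tau=-1/p$ the recurrence is $\tau\eta_{k+2}=(D-k)\eta_k$, so $h$ is a multiple of $P_{D,\tau}$.
\item If $p>0$, then $\eta_{k+2}/\eta_k\to\infty$ along $J$. Since $\EE x_1^{2k}=(2k-1)!!\,\sigma_1^k\ge k!\,\sigma_1^k$, we get $\EE h(|x|^2)\ge\sum_k\eta_k\sigma_1^k=\infty$, which is excluded.
\end{itemize}
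This proves Theorem~\ref{thm:class}.\qed

\section{The Mercer Decomposition}\label{app:mercer}

Fix $\eps$ with $D=|\eps|+2m$, and put
\[
 Q(v)=\tau+\sum_i\frac{z_i^2}{s_i-v},\qquad \phi(v)=\tau+\sum_i\frac{\mu_i}{s_i-v}.
\]

\subsection{Equilibria}

The equations $\nabla W(u)=0$ are
\begin{equation}\label{eq:bethe}
 \partial_aW=\phi(u_a)-\frac2{u_a}-\sum_{b\ne a}\frac4{u_a-u_b}=0,\qquad 1\le a\le m.
\end{equation}
The Hessian $H=\nabla^2W$ has entries
\begin{equation}\label{eq:hess}
 H_{aa}=A_a+\sum_{b\ne a}\frac{4}{(u_a-u_b)^2},\qquad H_{ab}=-\frac4{(u_a-u_b)^2},\qquad
 A_a:=\frac2{u_a^2}+\phi'(u_a)>0 .
\end{equation}
Thus $H$ is $\mathrm{diag}(A_a)$ plus a graph Laplacian, and is positive definite. The function $W$ tends to $+\infty$ at the boundary of the chamber. It also does so at infinity, since unbounded chambers occur only for $\tau>0$. Hence each label has a unique critical point, the minimizer. By the implicit function theorem it depends continuously on $(s,\tau)$, including at $\tau=0$ when $n_m\le d-1$.

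\begin{lemma}\label{lem:bethe}
Let $u$ be an equilibrium and $f=z^\eps\prod_aQ(u_a)$. Then $Lf=\tau\big(\sum_is_i\eps_i+2\sum_au_a\big)f$.
\end{lemma}

\begin{proof}
Write $Q_a=Q(u_a)$ and $L_0=\sum_is_i(-\partial_{z_i}^2+z_i\partial_{z_i})$. Sums over $a\ne b$ run over ordered pairs. The product rule gives
\[
 \frac{L_0f}{f}=\sum_is_i\eps_i+\sum_a\frac2{Q_a}\sum_i\frac{s_i(z_i^2-\mu_i)}{s_i-u_a}
 -\sum_{a\ne b}\frac4{Q_aQ_b}\sum_i\frac{s_iz_i^2}{(s_i-u_a)(s_i-u_b)} .
\]
By partial fractions, the two inner sums are, respectively,
\[
 |z|^2-d-2|\eps|+u_a\big(Q_a-\phi(u_a)\big)\qquad\text{and}\qquad\frac{u_aQ_a-u_bQ_b}{u_a-u_b}-\tau .
\]
Substituting, and using $u_b/(u_a-u_b)=u_a/(u_a-u_b)-1$, we get
\begin{align*}
 \frac{L_0f}f={}&\sum_is_i\eps_i+2\sum_au_a+\sum_{a\ne b}\frac{4\tau}{Q_aQ_b}\\
 &+\sum_a\frac2{Q_a}\Big[|z|^2-d-2|\eps|-4(m-1)-u_a\phi(u_a)+\sum_{b\ne a}\frac{4u_a}{u_a-u_b}\Big].
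\end{align*}
By \eqref{eq:bethe} and $D=|\eps|+2m$, the bracket equals $|z|^2-d-2D+2$.

For the other part of $L$, the identity $NQ_a=2Q_a-2\tau$ gives
\[
 (N-D)f=-2\tau\sum_a\frac f{Q_a},\qquad N\frac f{Q_a}=(D-2)\frac f{Q_a}-2\tau\sum_{b\ne a}\frac f{Q_aQ_b}.
\]
Therefore
\[
 \frac{(|z|^2-d-D-N)(N-D)f}{f}=-\tau\sum_a\frac{2(|z|^2-d-2D+2)}{Q_a}-\sum_{a\ne b}\frac{4\tau^2}{Q_aQ_b}.
\]
Adding $\tau L_0f/f$ cancels all terms that depend on $z$.
\end{proof}

\subsection{Gaussian integrals}

Let $\EE_\mu$ denote expectation when the $z_i^2$ are independent $\chi^2$ variables with $\mu_i$ degrees of freedom. In the next lemma the $\mu_i$ are arbitrary positive numbers, and $\phi=\EE_\mu Q$ as above. For $\mu_i=1+2\eps_i$, we have $\EE_\mu F=\EE[z^{2\eps}F]$ for every polynomial $F$ in the $z_i^2$.

Let $Y(v)=\prod_{a=1}^k(v-v_a)$, where the real numbers $v_a\notin\{s_1,\dots,s_d\}$ may repeat. Let $\Pi$ send a rational function of $v$ to the sum of its principal parts at the zeros of $Y$. On the space $\{p/Y:\deg p<k\}$ define
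\[
 M_Y\Big(\frac pY\Big)=\Pi\Big[\frac{\phi\,p-2p'}{Y}\Big],
 \qquad\text{that is,}\qquad M_Yr=\Pi\Big[\Big(\phi-\frac{2Y'}Y\Big)r\Big]-2r'.
\]

\begin{lemma}\label{lem:det}
$\EE_\mu\prod_{a=1}^kQ(v_a)=\det M_Y$.
\end{lemma}

\begin{proof}
The polynomial $Y\,\Pi[g/Y]$ is the Hermite interpolant of $g$ at the nodes $v_a$, which is continuous in the nodes. So both sides are continuous, and we may assume that the nodes are distinct. In the basis $r_a=1/(v-v_a)$, the matrix of $M_Y$ is
\begin{equation}\label{eq:M}
 \mathrm{diag}\big(\phi(v_a)\big)-2\Delta,\qquad
 \Delta_{aa}=\sum_{b\ne a}\frac1{v_a-v_b},\qquad\Delta_{ab}=\frac1{v_a-v_b},
\end{equation}
where $\Delta$ is the matrix of $p/Y\mapsto p'/Y$.

We use induction on $k$, for all $\mu$ at once. The case $k=0$ is trivial. Both sides are rational functions of $v_k$. The determinant has no pole at $v_k=v_a$, by the continuity just noted. So both sides have at most simple poles, located at the $s_i$. As $v_k\to\infty$, each side tends to $\tau$ times its value for $k-1$ nodes.

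Now multiply by $s_i-v_k$ and let $v_k\to s_i$. The left side tends to
\[
 \EE_\mu\Big[z_i^2\prod_{a<k}Q(v_a)\Big]=\mu_i\,\EE_{\mu+2e_i}\prod_{a<k}Q(v_a).
\]
The right side tends to $\mu_i$ times the leading minor of order $k-1$. That minor is the determinant of \eqref{eq:M} for $k-1$ nodes, with $\phi(v)$ replaced by $\phi(v)+2/(s_i-v)$, that is, with $\mu$ replaced by $\mu+2e_i$. By induction the residues and the values at infinity agree, so the two rational functions are equal.
\end{proof}

\begin{lemma}\label{lem:norm}
The identities \eqref{eq:norm} hold at every equilibrium $u$.
\end{lemma}

\begin{proof}
Let $Y(v)=\prod_a(v-u_a)$ and $U=\mathrm{diag}(u_a)$. By Lemma~\ref{lem:det}, $\ip{z^\eps}f=\det M_Y$ and $\|f\|^2=\det M_{Y^2}$.

Equation \eqref{eq:bethe} says that $\phi(u_a)=2/u_a+4\Delta_{aa}$. The off-diagonal part of $\Delta$ is antisymmetric, so \eqref{eq:M} equals $2(U^{-1}+\Delta)^\top$. The matrix $U\Delta$ represents $p\mapsto vp'$ on polynomials of degree less than $m$, and has eigenvalues $0,\dots,m-1$. Hence
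\[
 \det M_Y=\frac{2^m\det(I+U\Delta)}{\det U}=\frac{2^mm!}{u_1\cdots u_m}.
\]

For $M=M_{Y^2}$ use the basis $r_1,\dots,r_m,r_1^2,\dots,r_m^2$, where $r_a=1/(v-u_a)$. By \eqref{eq:bethe} and \eqref{eq:hess}, near $v=u_b$,
\[
 \phi-\frac{4Y'}{Y}=-4r_b+\frac2{u_b}+\Big(H_{bb}-\frac2{u_b^2}\Big)(v-u_b)+O\big((v-u_b)^2\big).
\]
It follows that
\begin{align*}
 Mr_b&=-2r_b^2+\frac2{u_b}r_b-\sum_{a\ne b}\frac{4r_a}{u_a-u_b},\\
 Mr_b^2&=\frac2{u_b}r_b^2+\Big(H_{bb}-\frac2{u_b^2}\Big)r_b-\sum_{a\ne b}\frac{4r_a}{(u_a-u_b)^2}.
\end{align*}
Consequently $M(r_b^2+r_b/u_b)=\sum_a(u_a/u_b)H_{ab}\,r_a$. After these column operations,
\[
 \det M=\det\begin{pmatrix}*&UHU^{-1}\\-2I&0\end{pmatrix}=2^m\det H.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mercer}}

Let $\mathcal V_\eps$ be the span of the monomials $z^\beta$ with $\beta\equiv\eps\pmod2$ and $|\beta|\le D$. These spaces are mutually orthogonal. The operator $T$ commutes with sign flips, and its range consists of polynomials of degree at most $D$ with the parity of $D$. So $T$ preserves each $\mathcal V_\eps$ and, being self-adjoint, vanishes on the orthogonal complement of their sum. The operator \eqref{eq:L2} also preserves $\mathcal V_\eps$, because $N-D$ kills the terms of degree $D$. On $\mathcal V_\eps$ it is symmetric and commutes with $T$, by \eqref{eq:comm} and Gaussian integration by parts.

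\paragraph{Generic parameters.}
The discriminant of the characteristic polynomial of $L|_{\mathcal V_\eps}$ is a polynomial in $(s,\tau)$. It is not identically zero. Indeed, as $\tau\to\infty$ the operator $L/\tau$ tends to $L_0$, whose eigenvalues $\sum_is_i\beta_i$ are distinct when the $s_i$ are rationally independent. Hence $L|_{\mathcal V_\eps}$ has simple spectrum for a dense set of parameters with $\tau>0$. Fix such parameters.

By Lemma~\ref{lem:bethe}, each $f_{\eps,\bn}$ is an eigenfunction of $L$, and therefore of $T$. The factors $Q(u_a)$ are affine in $(z_1^2,\dots,z_d^2)$ with constant term $\tau$, and each of them determines $u_a$. By unique factorization, different labels give non-proportional functions. These have different eigenvalues under $L$, so they are orthogonal.

To find the eigenvalue, compare the coefficients of the monomial $z^\eps$ in $\lambda f=Tf$. By \eqref{eq:heat} and Lemma~\ref{lem:norm},
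\[
 \lambda\tau^m=h_{|\eps|}\,|\eps|!\,\sigma^\eps\,\ip{z^\eps}{f}
 =\frac{D!}{m!}\Big(\frac\tau2\Big)^m\sigma^\eps\,\frac{2^mm!}{u_1\cdots u_m}.
\]
This is the value in \eqref{eq:eig}.

\paragraph{All parameters.}
The equilibria are continuous in $(s,\tau)$. So the eigenvalue equations and the orthogonality relations extend to all $\tau>0$ and all distinct variances, and to $\tau=0$ for labels with $n_m\le d-1$. None of the functions $f_{\eps,\bn}$ is zero.

For $\tau>0$ there are $\binom{m+d}{m}=\dim\mathcal V_\eps$ labels with parity $\eps$, so we have an orthogonal basis of $\mathcal V_\eps$. For $\tau=0$ there are $\binom{m+d-1}m$ labels. This is the dimension of the space of homogeneous polynomials of degree $D$ in $\mathcal V_\eps$, which contains both the $f_{\eps,\bn}$ and $T\mathcal V_\eps$. In either case the $f_{\eps,\bn}$ span the range of $T$, which gives \eqref{eq:mercer}.\qed

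\section{Power-Law Data}

Replacing $(\Sigma,\tau)$ by $(c\Sigma,c^2\tau)$ multiplies $T$, viewed as an operator on functions of $z$, by $c^D$. Both statements proved here are invariant under this change, with $\nu$ replaced by $c^D\nu$. We therefore take $\sigma_1=1$, so that $s_i=i^{2\alpha}$ and $\theta=\tau+\sum_{i\le d}1/s_i$.

\subsection{Proof of Proposition~\ref{prop:hermite}}\label{app:hermite}

We use the following elementary fact. If convex functions converge uniformly near the minimizer of a strictly convex function, then their minimizers converge to it.

\paragraph{The case $\theta\to\infty$.}
Fix $n\ge0$. Uniformly for $v$ in a small neighborhood of $s_n$,
\begin{equation}\label{eq:field}
 \tau+\sum_{1\le i\le d,\ i\ne n}\frac{\mu_i}{s_i-v}=\theta\,(1+o(1)).
\end{equation}
Indeed, any fixed number of terms contributes $O(1)$, and $\mu_is_i/(s_i-v)\to1$ as $i\to\infty$.

Substitute $u_a=s_{n_a}+\xi_a/\theta$ and put $\mu_0=2$. By \eqref{eq:field}, $W$ minus a constant converges locally uniformly to
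\[
 \sum_a(\xi_a-\mu_{n_a}\log\xi_a)-4\sum_{a<b:\ n_a=n_b}\log(\xi_b-\xi_a)
\]
on the domain of this function. The limit is strictly convex and has a minimizer $\xi^*$, so $\xi\to\xi^*$.

Let $Y_i(\xi)=\prod_{a:\,n_a=i}(1-\xi/\xi_a^*)$, of degree $\ell_i$. The critical point equations say that $2\xi Y_i''+(\mu_i-\xi)Y_i'$ vanishes at the zeros of $Y_i$, so it equals $-\ell_iY_i$. This is Laguerre's equation, and $Y_i(\xi)$ is proportional to the Laguerre polynomial $\mathsf L_{\ell_i}^{(\mu_i/2-1)}(\xi/2)$. We use two standard facts \citep[\S5.1 and \S5.6]{Sz75}: the zeros of $\mathsf L_j^{(0)}$ have product $j!$, and $z^{\delta}\mathsf L_\ell^{(\delta-1/2)}(z^2/2)$ is proportional to $\He_{2\ell+\delta}(z)$ for $\delta\in\{0,1\}$. The first gives
\[
 u_1\cdots u_m\sim\frac{2^jj!}{\theta^j}\prod_{a:\,n_a\ge1}s_{n_a},
\]
which is the claimed eigenvalue.

For the eigenfunction, the variable $\tau+\sum_{i\ne n_a}z_i^2/(s_i-u_a)$ has mean $\theta(1+o(1))$ and variance $O(\sum_is_i^{-2})=O(\theta)$. Hence $Q(u_a)/\theta$ converges in $L^2$ to $1-z_{n_a}^2/\xi_a^*$ if $n_a\ge1$, and to $1$ if $n_a=0$. By Gaussian hypercontractivity the convergence holds in every $L^p$ with $p<\infty$. Therefore $\theta^{-m}f_{\eps,\bn}\to z^\eps\prod_{i\ge1}Y_i(z_i^2)$ in $L^2$. By the second fact, the limit is a non-zero multiple of $\He_\beta$.

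\paragraph{The case of bounded $\theta$.}
Now $\sum_{i\ge1}1/s_i<\infty$ and $\tau$ is bounded. It suffices to treat subsequences along which $\tau$ converges. Then $W+m\sum_i\mu_i\log s_i$ converges locally uniformly on the fixed bounded chamber, to a strictly convex function that blows up at the boundary. So $u$ converges to an interior point, and $\|f_{\eps,\bn}\|$ stays bounded by \eqref{eq:norm} and \eqref{eq:hess}. Reading off coefficients of degree $D$ gives
\[
 \ip{f_{\eps,\bn}}{\He_{\eps+2me_i}}=\sqrt{(\eps_i+2m)!}\ \prod_a\frac1{s_i-u_a}.
\]
For $i=1,2$ these are two different Hermite coefficients, and both stay bounded away from zero. So the largest coefficient of the unit vector $\bar f$ stays bounded away from $1$ in absolute value.\qed

\subsection{Proof of Theorem~\ref{thm:bias}}\label{app:bias}

Constants may depend on $\alpha$, $D$ and $\eps$, but not on $d$ or $X$. For a label $(\eps,\bn)$ write $u_a=w_a^{2\alpha}$, so that $n_a<w_a<n_a+1$ and $\lambda_{\eps,\bn}/\nu=(X/\prod_aw_a)^{2\alpha}$. Let $G(v)=(1+v^{-2\alpha})^{-2}$. This function is increasing, and $G(v)\le\min(1,v^2)$. Theorem~\ref{thm:mercer} gives
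\begin{equation}\label{eq:Bsum}
 B(\nu)=p_\perp+\sum_{\bn}p_\bn\,G\Big(\frac{w_1\cdots w_m}X\Big),\qquad
 p_\bn=\frac{2^m(m!)^2}{u_1^2\cdots u_m^2\,\det H},
\end{equation}
where $p_\perp$ is the squared distance from $z^\eps$ to the range of $T$. That range contains $z^\eps(|z|^2/d)^m$, so $p_\perp=O(1/d)=o(1/X)$.

\paragraph{Step 1: a uniform bound on the weights.}
Since $H\succeq\mathrm{diag}(A_a)$, and by Hadamard's inequality,
\begin{equation}\label{eq:sandwich}
 \prod_aA_a\le\det H\le\prod_aH_{aa}.
\end{equation}
Also $u_a^2A_a\ge2+s_{n_a}^2/(s_{n_a+1}-s_{n_a})^2\ge c\,(n_a+1)^2$. Hence
\begin{equation}\label{eq:pbound}
 p_\bn\le C\prod_a(n_a+1)^{-2}.
\end{equation}

\paragraph{Step 2: the weights of well-separated labels.}
Let $K\ge3$ be an integer. Call $\bn$ \emph{good} if $n_1\ge K$, $n_{a+1}\ge2n_a$ for all $a<m$, and $n_m\le d/K$. We write $o_K(1)$ for quantities that tend to zero as $K\to\infty$, uniformly in $d$ and in good $\bn$. Let $u=w^{2\alpha}$ be one of the charges of a good label. We claim that
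\begin{equation}\label{eq:phi}
 \frac uw\phi(u)=-\pi\rho\,(\cot\pi w+\cot\pi\rho)+o_K(1),\qquad
 \Big(\frac uw\Big)^2\phi'(u)=\frac{(\pi\rho)^2}{\sin^2\pi w}\,(1+o_K(1)).
\end{equation}

For the first formula, the terms $2\eps_i$ in $\mu_i$ contribute $O(1/w)$, and the rest is $w^{-1}\sum_{i\le d}((i/w)^{2\alpha}-1)^{-1}$. Write
\[
 \frac1{v^{2\alpha}-1}=\frac{\rho\,\mathbf 1_{v<2}}{v-1}+q(v).
\]
The function $q$ is bounded and piecewise continuous on $(0,\infty)$, and it is decreasing and integrable on $[2,\infty)$. Since $w$ and $d/w$ tend to infinity with $K$, its Riemann sum tends to
\[
 \int_0^\infty q(v)\,\dd v=\mathrm{p.v.}\!\int_0^\infty\frac{\dd v}{v^{2\alpha}-1}=-\pi\rho\cot\pi\rho .
\]
The singular part contributes $\rho\sum_{|i-w|<w}(i-w)^{-1}=-\pi\rho\cot\pi w+O(1/w)$.

The left side of the second formula is $\sum_{i\le d}\mu_iw^{-2}((i/w)^{2\alpha}-1)^{-2}$. The terms with $|i-w|\le\sqrt w$ equal $(1+o_K(1))\rho^2(i-w)^{-2}$. The others sum to $O(w^{-1/2})$, because $|v^{2\alpha}-1|\ge|v-1|$. Since $\sum_{i\in\ZZ}(i-w)^{-2}=\pi^2/\sin^2\pi w$, this proves \eqref{eq:phi}.

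For a good label, $|u_a-u_b|\ge u_a/3$ whenever $b\ne a$. So \eqref{eq:bethe} gives $u_a\phi(u_a)=O(1)$, and \eqref{eq:hess} gives $u_a^2H_{aa}=u_a^2\phi'(u_a)+O(1)$. The first formula in \eqref{eq:phi} now forces $\cot\pi w_a=-\cot\pi\rho+o_K(1)$. By the second, both $u_a^2A_a$ and $u_a^2H_{aa}$ equal $(1+o_K(1))\,2n_a^2/c_\alpha$. Moreover $G(v)\le G(cv)\le c^{4\alpha}G(v)$ for $c\ge1$. With \eqref{eq:sandwich}, we conclude that for good $\bn$,
\begin{equation}\label{eq:good}
 p_\bn\,G\Big(\frac{w_1\cdots w_m}X\Big)=(1+o_K(1))\,(m!)^2c_\alpha^m\,\frac{G(n_1\cdots n_m/X)}{(n_1\cdots n_m)^2}.
\end{equation}

\paragraph{Step 3: the other labels are negligible.}
Fix $K$. By \eqref{eq:pbound}, the labels with $n_m>d/K$ contribute $O(K/d)=o(1/X)$ to \eqref{eq:Bsum}.

Group the remaining labels into boxes $2^{j_a}\le n_a+1<2^{j_a+1}$. A box with $\sum_aj_a=\ell$ contributes at most
\[
 C\,2^{-\ell}\min\Big(1,\frac{4^\ell}{X^2}\Big)=\frac CX\min\Big(\frac X{2^{\ell}},\frac{2^\ell}X\Big).
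\]
If a box contains a label with $n_1<K$, then $j_1\le\log_2K$. If it contains a label with $n_{a+1}<2n_a$, then $|j_{a+1}-j_a|\le1$. For given $\ell$ there are at most $C_K(\ell+1)^{m-2}$ such boxes. This also holds for $m=1$, where their total number is finite. Summing over $\ell$, their contribution is at most $C'_K(\log X)^{m-2}/X$.

Thus the labels that are not good contribute $o((\log X)^{m-1}/X)$. The same argument applies to the right side of \eqref{eq:good}, summed over the non-decreasing tuples of positive integers that are not good.

\paragraph{Step 4: summation.}
Let $Z(y)$ be the number of $m$-tuples of positive integers with product at most $y$. The classical divisor estimate is $Z(y)\sim y(\log y)^{m-1}/(m-1)!$ \citep[Ch.~XII]{T86}. Put $g(v)=G(v)/v^2$. Then $g(v)$ and $vg'(v)$ are $O(1)$ near $0$ and $O(v^{-2})$ at infinity. Partial summation and dominated convergence give
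\[
 \sum_{n_1,\dots,n_m\ge1}\frac{G(n_1\cdots n_m/X)}{(n_1\cdots n_m)^2}
 =-\frac1{X^2}\int_0^\infty Z(Xv)\,g'(v)\,\dd v
 \sim\frac{(\log X)^{m-1}}{(m-1)!\,X}\int_0^\infty g(v)\,\dd v .
\]
The last integral is $\int_0^\infty(1+v^{2\alpha})^{-2}\dd v=\Gamma(1+\rho)\Gamma(2-\rho)$. A good label has distinct entries, so it appears $m!$ times in this sum. Combining \eqref{eq:Bsum}, \eqref{eq:good} and Step 3, every limit point of $XB(\nu)/(\log X)^{m-1}$ equals
\[
 (1+o_K(1))\,\frac{(m!)^2}{m!\,(m-1)!}\,c_\alpha^m\,\Gamma(1+\rho)\Gamma(2-\rho).
\]
Letting $K\to\infty$ completes the proof.\qed

\end{document}
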